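# The Price of Removing Aliasing from Reed Muller Sensing Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the coherence of a Reed Muller sensing matrix must increase when aliasing is removed. Let $N=2^m$ with $m$ odd, and let $1\le r\le (m-3)/2$. The $DG(m,r-1)$ frame and the $DG(m,r)$ sieve are both $N\times N^{r+1}$ matrices. The frame has coherence $2^{r-1}/\sqrt N$, but $N$ columns share each binary symmetric matrix. The sieve uses each symmetric matrix once, and its coherence bound is twice as large. We prove that the frame has the least coherence of all Reed Muller sensing matrices of this size, and that the least coherence without aliasing is exactly $\sqrt2$ times greater. This value is attained by a real tight frame built from Kasami's quadratic forms. It cannot be attained within the $DG(m,r)$ frame once $m>(r+1)(r+4)$: every choice of one column from each basis then has coherence exactly $2^r/\sqrt N$. The lower bounds follow from an inequality relating coherence, size and the height of spurious tones. We also prove that Delsarte-Goethals codes are the largest subcodes of the second order Reed Muller code with their minimum distance, without assuming that the subcode is a union of cosets of the first order code. For an even number of variables this coset structure is forced.

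## I. Introduction

Compressed sensing recovers a sparse vector with $\mathcal C$ entries from $N\ll\mathcal C$ linear measurements. When the $N\times\mathcal C$ sensing matrix $\Phi$ is deterministic, guarantees are usually stated in terms of the spectral norm of $\Phi$ and the worst case coherence $\mu$ of its columns [2], [3]. Algebraic structure is valuable because it can control both quantities and also speed up reconstruction.

The columns of a Reed Muller sensing matrix are indexed by pairs $(P,b)$, where $P$ is a binary symmetric matrix and $b$ is a binary vector. Chirp detection [4] identifies a column through the tones produced by its matrix $P$. Two columns with the same $P$ produce spurious tones as high as the true ones. This is *aliasing*, and we call a sensing matrix *alias-free* if no two columns have the same $P$.

Calderbank and Jafarpour [1] remove aliasing from the Delsarte-Goethals (DG) frame by keeping only the columns with $b=0$, and they call the result a DG sieve (see also [5]). The sieve has $N$ times fewer columns than the frame and inherits the same coherence bound. Their experiments therefore compare the $DG(7,1)$ sieve with the $DG(7,0)$ frame, which has equally many columns and half the coherence.

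In this paper we ask whether that factor of two is the true price of removing aliasing. The choice $b=0$ is only one of many, and a better choice might make the most coherent pairs of columns orthogonal. The symmetric matrices themselves could also be changed. The answer is that the true price is $\sqrt2$, and that for fixed $r$ and large $m$ no choice of the vectors $b$ improves the DG sieve at all. Table I gives the three exact values.

**TABLE I.** Least coherence of an $N\times N^{r+1}$ Reed Muller sensing matrix, for $1\le r\le(m-3)/2$. The last row requires $m>(r+1)(r+4)$, or $r=1$ and $m\geq7$.

| Class of matrices | Least $\mu\sqrt N$ | Attained by | $\mu$ for $m=7$, $r=1$ |
|---|---|---|---|
| All | $2^{r-1}$ | $DG(m,r-1)$ frame | $0.088$ |
| Alias-free | $2^{r-1/2}$ | Kasami sieve | $0.125$ |
| Alias-free, within the $DG(m,r)$ frame | $2^{r}$ | every such matrix | $0.177$ |

Two kinds of bounds were previously available. The bounds of Welch [6] and Levenshtein [7] apply to arbitrary unit vectors, and they are sharp for Kerdock line sets [8]. At $\mathcal C=N^{r+1}$ the lower bounds they give for $N\mu^2$ grow only linearly with $r$, and they do not detect aliasing. The bound of Delsarte and Goethals [9], and its extensions by Schmidt [10], [11] and by Schmidt and Weiß [12], apply to sets of forms whose differences all have large rank. Low coherence does not require large rank, since two columns with a difference of small rank may be orthogonal. Our bounds allow any mixture of the two kinds of pairs.

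Section II introduces notation and recalls the positivity property behind the bound in [9]. Section III proves that a Reed Muller sensing matrix with $\mu\le2^r/\sqrt N$ satisfies
$$\mathcal C\le\alpha^2N^{r+2},$$
where $\alpha$ is the height of the largest spurious tone. DG frames meet this bound exactly, and DG sieves meet it within a factor of $4^r$. The same section then establishes Table I. The quadratic forms used for its middle row are due to Kasami [13] and Schmidt [11]; what is new is their optimality among all alias-free matrices, real or complex. The last row rests on an estimate for Kloosterman sums, which is proved in the Appendix.

Section IV turns to binary codes. The results of [9] determine the largest subcodes of $RM(2,n)$ with a given minimum distance among unions of cosets of $RM(1,n)$. Optimal subcodes of other special types are studied in [11] and [14]. We determine the maximum among all subcodes.

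## II. Background and Notation

### A. Notation

Throughout, $m\ge3$ is odd, $N=2^m$, and $\nu=(m-1)/2$. Binary vectors are row vectors. The corank of a square matrix is the dimension of its null space, which we also call the radical of the associated bilinear form. An alternating binary matrix is a symmetric one with zero diagonal, and its rank is even. For integers $s,t\ge0$ we write
$$\begin{bmatrix}s\\ t\end{bmatrix}=\prod_{j=0}^{t-1}\frac{4^s-4^j}{4^t-4^j}.$$
This is positive if $s\ge t$ and zero otherwise.

For a real symmetric function $K$ of two variables and a constant $c$, we write $K\succeq c$ if
$$\sum_{u,v}K(u,v)\,g(u)\overline{g(v)}\ \ge\ c\,\Big|\sum_u g(u)\Big|^2$$
for all complex $g$. The property persists if the variables range over a list with repetitions.

### B. Coherence and Aliasing

Given a symmetric $m\times m$ binary matrix $P$ and $b\in\mathbb F_2^m$, let
$$Q(x)=xPx^\top+2bx^\top \pmod 4,\qquad \varphi_{P,b}(x)=\frac1{\sqrt N}\,\imath^{Q(x)}\quad(x\in\mathbb F_2^m).$$
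With $x+y$ denoting the sum in $\mathbb F_2^m$, we have
$$Q(x+y)=Q(x)+Q(y)+2xPy^\top\pmod 4.\tag{1}$$
For fixed $P$ the $N$ vectors $\varphi_{P,b}$ form an orthonormal basis, which we call a *full basis*.

A *Reed Muller sensing matrix* is any matrix with $\mathcal C\ge2$ distinct columns of this form. For its column $\varphi_u$ we write $P_u$ and $Q_u$, and we set
$$z_u(e)=\imath^{Q_u(e)},\qquad \kappa_{uv}=\operatorname{corank}(P_u+P_v),\qquad X_{uv}=N|\varphi_u^\dagger\varphi_v|^2 .$$
The coherence is given by $N\mu^2=\max_{u\ne v}X_{uv}$. The following calculation is standard.

**Lemma 1.** *We have*
$$X_{uv}=\sum_{e:\ eP_u=eP_v}z_u(e)\overline{z_v(e)}.\tag{2}$$
*This equals $2^{\kappa_{uv}}$ if $Q_u=Q_v$ on the null space of $P_u+P_v$, and it is zero otherwise.*

*Proof.* Let $D=Q_u-Q_v$. By (1),
$$NX_{uv}=\sum_{e,x}\imath^{D(x+e)-D(x)}=\sum_e\imath^{D(e)}\sum_x(-1)^{x(P_u+P_v)e^\top},$$
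which gives (2). By (1) again, $\imath^{D}$ is a character of the null space. ∎

Chirp detection multiplies a shift of the measurement vector by the conjugate of the unshifted vector, and then applies the Walsh-Hadamard transform. The columns $\varphi_u$ and $\varphi_v$ contribute the terms
$$\sum_x\overline{\varphi_u(x)}\,\varphi_v(x+e)\,(-1)^{fx^\top}.$$
For $u=v$ these are true tones, of height $1$. As $e$ and $f$ vary, $\varphi_v(x+e)(-1)^{fx^\top}$ runs through the full basis containing $\varphi_v$, up to phases. So by Lemma 1 the largest spurious tone has height
$$\alpha=\max_{u\ne v}\,2^{-\operatorname{rank}(P_u+P_v)/2},\qquad\text{that is,}\qquad N\alpha^2=\max_{u\neq v}2^{\kappa_{uv}}.$$
We call $\alpha$ the *aliasing level*. Always $\mu\le\alpha\le1$, and the matrix is alias-free exactly when $\alpha<1$.

### C. Delsarte-Goethals Sets and the Rank Kernel

Fix a basis of the field $F=\mathbb F_{2^m}$, so that binary symmetric matrices are identified with symmetric bilinear forms on $F$. For $0\le r\le\nu$, the set $DG(m,r)$ consists of the forms
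$$\operatorname{Tr}\Big[a_0xy+\sum_{t=1}^ra_t\big(x^{2^t}y+xy^{2^t}\big)\Big],\qquad a_0,\dots,a_r\in F .\tag{3}$$
Equivalently, it consists of all symmetric forms $\operatorname{Tr}\big[y\sum_{t=-r}^rc_tx^{2^t}\big]$, with $t$ read modulo $m$. It is a binary vector space with $N^{r+1}$ elements, and each nonzero element has corank at most $2r$ [1], [9].

The $DG(m,r)$ *frame* is the union of the corresponding full bases. It has $N^{r+2}$ columns and $\mu\le2^r/\sqrt N$. A *sieve* of this frame is any choice of one column from each full basis. We do not delete any rows.

**Proposition 1 (Delsarte and Goethals).** *Let $n\ge2$ and $0\le t\le k=\lfloor n/2\rfloor$. Put $c=2^{n-1}$ if $n$ is even and $c=2^n$ if $n$ is odd. On alternating $n\times n$ binary matrices,*
$$K(A,B)=\begin{bmatrix}k-\frac12\operatorname{rank}(A+B)\\ t\end{bmatrix}\Big/\begin{bmatrix}k\\ t\end{bmatrix}\quad\text{satisfies}\quad K\succeq c^{-t}.$$

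This restates the identity [9, (29)], which also appears as [11, (3.4)]:
$$c^t\begin{bmatrix}k-s\\ t\end{bmatrix}=\sum_{j=0}^t\begin{bmatrix}k-j\\ k-t\end{bmatrix}F_j(s).$$
Here $F_j(s)$ is the sum of the additive characters indexed by alternating matrices of rank $2j$, evaluated at a matrix of rank $2s$, and $F_0=1$. We transfer it to symmetric matrices by the correspondence used in [8] and [10].

**Lemma 2.** *Let $\ell\in\{m-1,m\}$ and $0\le t\le k=\lceil \ell/2\rceil$. On symmetric $\ell\times\ell$ binary matrices,*
$$K(P,P')=\begin{bmatrix}k-\lceil\frac12\operatorname{rank}(P+P')\rceil\\ t\end{bmatrix}\Big/\begin{bmatrix}k\\ t\end{bmatrix}\quad\text{satisfies}\quad K\succeq N^{-t}.$$

*Proof.* Let $d$ be the diagonal of $P$, and define the alternating matrix
$$A(P)=\begin{pmatrix}P+d^\top d&d^\top\\ d&0\end{pmatrix}.$$
Put $\Delta=P+P'$ and $\delta=d+d'$. Since $d^\top d+d'^\top d'=\delta^\top d+d'^\top\delta$, row and column operations reduce $A(P)+A(P')$ to $\begin{pmatrix}\Delta&\delta^\top\\ \delta&0\end{pmatrix}$.

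If $x\Delta=0$ then $x\delta^\top=x\Delta x^\top=0$, so $\delta$ lies in the row space of $\Delta$. Hence the rank of $A(P)+A(P')$ is $\operatorname{rank}\Delta$ or $\operatorname{rank}\Delta+1$. Being even, it equals $2\lceil\frac12\operatorname{rank}\Delta\rceil$. Now apply Proposition 1 with $n=\ell+1$. In both cases $c=N$. ∎

If $P+P'$ is an $m\times m$ matrix of corank $\kappa$, note that
$$\nu+1-\big\lceil\tfrac12\operatorname{rank}(P+P')\big\rceil=\lceil\kappa/2\rceil.\tag{4}$$

## III. Alias-Free Sensing

### A. Coherence, Size and Aliasing Level

The idea is to group the columns by the value of $eP_u$ and to apply Lemma 2 twice within each group, once with the phases $z_u(e)$ and once without them. The first application limits the number of orthogonal pairs of small rank. The second shows that a large matrix needs many such pairs.

**Theorem 1.** *Let $0\le r\le\nu$. Every Reed Muller sensing matrix with $\mu\le2^r/\sqrt N$ satisfies*
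$$\mathcal C\le\alpha^2N^{r+2}.$$
*If $\mathcal C=N^{r+2}$, then it is a union of $N^{r+1}$ full bases whose symmetric matrices have pairwise differences of corank at most $2r$.*

*Proof.* Define $w_{uv}=0$ if $\kappa_{uv}=0$, and otherwise
$$w_{uv}=\begin{bmatrix}\lceil\kappa_{uv}/2\rceil-1\\ r\end{bmatrix}\Big/\begin{bmatrix}\nu\\ r\end{bmatrix}.$$
Then $w_{uv}\geq0$, with $w_{uv}>0$ exactly when $\kappa_{uv}\ge2r+1$. Also $w_{uv}=1$ when $P_u=P_v$.

For $e\ne0$ and $f\in\mathbb F_2^m$, let $S(e,f)=\{u: eP_u=f\}$. Fix a member $u_0$ of this set. For $u\in S(e,f)$ the matrix $P_u+P_{u_0}$ annihilates $e$, so it defines a symmetric form on the $(m-1)$-dimensional space $\mathbb F_2^m/\langle e\rangle$. Passing to this quotient preserves the ranks of differences. By (4), the restriction of $w$ to $S(e,f)$ is therefore the kernel of Lemma 2 with $\ell=m-1$ and $t=r$. Hence
$$\sum_{u,v\in S(e,f)}w_{uv}\,z_u(e)\overline{z_v(e)}\ge0,\qquad\sum_{u,v\in S(e,f)}w_{uv}\ge N^{-r}|S(e,f)|^2 .$$

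Sum both inequalities over all $f$ and all $e\ne0$. For each $e$, Cauchy-Schwarz gives $\sum_f|S(e,f)|^2\ge\mathcal C^2/N$. Using (2), we obtain
$$\sum_{u,v}w_{uv}(X_{uv}-1)\ge0,\qquad\sum_{u,v}w_{uv}(2^{\kappa_{uv}}-1)\ge\frac{(N-1)\,\mathcal C^2}{N^{r+1}}.\tag{5}$$

The terms with $u=v$ contribute $(N-1)\mathcal C$ to each sum. If $u\ne v$ and $w_{uv}>0$, then $2^{\kappa_{uv}}>4^r\ge N\mu^2$, so $X_{uv}=0$ by Lemma 1. Writing $W=\sum_{u\ne v}w_{uv}$, the first inequality in (5) becomes $W\le(N-1)\mathcal C$. The second then gives
$$\frac{(N-1)\,\mathcal C^2}{N^{r+1}}\le(N-1)\mathcal C+(N\alpha^2-1)W\le(N-1)\mathcal C\cdot N\alpha^2,\tag{6}$$
which is the stated bound.

If $\mathcal C=N^{r+2}$, then $\alpha=1$ and equality holds throughout (6). Equality on the left means that $w_{uv}>0$ only when $\kappa_{uv}=m$. So distinct symmetric matrices have differences of corank at most $2r$, and $W$ counts the ordered pairs $u\ne v$ with $P_u=P_v$. Equality on the right gives $W=(N-1)\mathcal C$, so every column belongs to a full basis contained in the matrix. ∎

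**Remark 1.** The $DG(m,r)$ frame attains the bound with $\alpha=1$. Its sieves have $\alpha\le2^r/\sqrt N$ and are within a factor of $4^r$ of the bound. Now fix $r$ and a power of two $\lambda$, and allow spurious tones up to $\lambda 2^r/\sqrt N$. The rank bound of [9] permits $N^{r+1+\log_2\lambda}$ columns, whereas Theorem 1 permits only $\lambda^24^rN^{r+1}$ at coherence $2^r/\sqrt N$. Thus the loss of a factor of order $N$ in sieving is unavoidable if the coherence is to be kept and spurious tones are to be $O(N^{-1/2})$.

To obtain exact values of the coherence we need to know that the extreme corank occurs.

**Lemma 3.** *Let $0\le r\le\nu$, and let $\mathcal P$ be a set of $N^{r+1}$ symmetric $m\times m$ matrices whose pairwise differences have corank at most $2r$. Then some difference has corank exactly $2r$.*

*Proof.* Let $K$ be the kernel of Lemma 2 with $\ell=m$ and $t=r+1$. By (4), $K(P,P')>0$ exactly when $P+P'$ has corank at least $2r+1$. Hence $\sum_{P,P'\in\mathcal P}K(P,P')=N^{r+1}$. The indicator vector of $\mathcal P$ is therefore a null vector of the positive semidefinite matrix $K-N^{-(r+1)}$. In other words,
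$$\sum_{P'\in\mathcal P}K(R,P')=1\quad\text{for every symmetric }R.$$
Take $P\in\mathcal P$ and $R=P+E$, where $E$ is symmetric of rank one. Then $K(R,P)<1$, so $K(R,P')>0$ for some other $P'\in\mathcal P$. The corank of $P+E+P'$ is at least $2r+1$, so that of $P+P'$ is at least $2r$. ∎

**Theorem 2.** *Let $1\le r\le\nu$. Every $N\times N^{r+1}$ Reed Muller sensing matrix has $\mu\ge2^{r-1}/\sqrt N$. The $DG(m,r-1)$ frame attains this value, and every matrix that attains it is a union of full bases. Every alias-free matrix of this size has $\mu\ge2^{r-1/2}/\sqrt N$.*

*Proof.* Suppose $\mu\le2^{r-1}/\sqrt N$, as is the case for the $DG(m,r-1)$ frame. By Theorem 1 the matrix is a union of $N^r$ full bases with differences of corank at most $2r-2$. By Lemma 3, two of these bases have a difference of corank exactly $2r-2$. Two bases cannot be orthogonal to each other, so Lemma 1 gives $N\mu^2=4^{r-1}$.

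It follows that an alias-free matrix has $N\mu^2>4^{r-1}$. Since $N\mu^2$ is a power of two, it is at least $2^{2r-1}$. ∎

### B. Kasami Sieves

Let $0\le r\le\nu-1$ and $h=\nu-r\geq 1$. For $a=(a_h,\dots,a_\nu)\in F^{r+1}$ define
$$q_a(x)=\operatorname{Tr}\Big[\sum_{k=h}^{\nu}a_kx^{2^k+1}\Big],\qquad\psi_a(x)=\frac1{\sqrt N}(-1)^{q_a(x)}.\tag{7}$$
Each $\psi_a$ is a column $\varphi_{P,b}$. The matrix $P$ represents the alternating form $q_a(x+y)+q_a(x)+q_a(y)$, and $b$ lists the values of $q_a$ on the basis of $F$. We call the matrix with columns $\psi_a$ the *Kasami sieve* of order $r$.

The next lemma shows that the pairs of largest corank are orthogonal. It goes back to Kasami [13] for $r=1$, and in general it follows from Schmidt's construction of maximal codes of quadratic forms [11]. We include a short proof.

**Lemma 4.** *For $a\ne0$, the radical $R$ of the alternating form associated with $q_a$ has dimension at most $2r+1$. If the dimension is $2r+1$, then $q_a$ does not vanish identically on $R$.*

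*Proof.* The radical is the set of solutions in $F$ of
$$\sum_{k=h}^\nu\big(a_kx^{2^k}+(a_kx)^{2^{m-k}}\big)=0.$$
The left side is a nonzero polynomial in $x^{2^h}$ of degree at most $2^{m-2h}=2^{2r+1}$. This proves the first claim.

Suppose that $\dim R=2r+1$ and $q_a$ vanishes on $R$. We use Moore's determinant [16, Lemma 3.51]: if $x_1,\dots,x_s\in F$ are independent over $\mathbb F_2$, then the $s\times s$ matrix $(x_i^{2^j})_{1\le i\le s,\ 0\le j<s}$ is nonsingular. In particular the map $\iota(x)=(x^{2^j})_{j\in\mathbb Z_m}$ sends a binary basis of $F$ to an $F$-basis of $F^m$. The quadratic form
$$\tilde q(y)=\sum_{j\in\mathbb Z_m}\sum_{k=h}^\nu a_k^{2^j}y_jy_{j+k}$$
on $F^m$ satisfies $\tilde q(\iota(x))=q_a(x)$, so it is the extension of $q_a$ to scalars in $F$. Its bilinear form has radical $\tilde R$, the $F$-span of $\iota(R)$, and $\tilde q$ vanishes on $\tilde R$. Thus $\tilde q$ induces a nondegenerate quadratic form on the $2h$-dimensional space $F^m/\tilde R$.

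By Moore's determinant, no nonzero vector of $\tilde R$ vanishes on $2r+1$ cyclically consecutive coordinates. Hence any $2h$ cyclically consecutive standard basis vectors $\epsilon_j$ are independent modulo $\tilde R$. Let $M_j$ be the span of $\epsilon_j,\dots,\epsilon_{j+h-1}$ in the quotient. Each monomial of $\tilde q$ involves two indices at cyclic distance at least $h$, so $\tilde q$ vanishes on $M_j$. Moreover $\dim M_j=h$ and $\dim(M_j\cap M_{j+1})=h-1$.

The totally singular $h$-spaces of a nondegenerate $2h$-dimensional quadratic space fall into two families, and $M,M'$ belong to the same family exactly when $h-\dim(M\cap M')$ is even [17, Theorem 11.61]. So $M_j$ and $M_{j+1}$ belong to different families for every $j\in\mathbb Z_m$. This is impossible because $m$ is odd. ∎

**Theorem 3.** *Let $1\le r\le(m-3)/2$. The Kasami sieve of order $r$ is a real alias-free $N\times N^{r+1}$ tight frame with*
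$$\mu=\frac{2^{r-1/2}}{\sqrt N},\qquad\alpha\le\frac{2^{r+1/2}}{\sqrt N}.$$
*No alias-free Reed Muller sensing matrix of this size, real or complex, has smaller coherence.*

*Proof.* The map $a\mapsto q_a$ is additive. By Lemma 4, distinct columns have $\kappa_{uv}\le2r+1<m$, which gives the bound on $\alpha$. Each $\kappa_{uv}$ is odd, and by Lemmas 1 and 4 the pairs with $\kappa_{uv}=2r+1$ are orthogonal. Hence $N\mu^2\le2^{2r-1}$. Theorem 2 gives equality and optimality.

The integer $2^\nu+1$ divides $2^{m-1}-1$, so it is prime to $2^m-1$, and $x\mapsto x^{2^\nu+1}$ permutes $F$. Therefore the columns obtained by varying $a_\nu$ alone form an orthonormal basis. The matrix is a union of $N^r$ such bases, so it is a tight frame. ∎

**Remark 2.** The sieve in [1] is made tight by finding and deleting non-orthogonal rows. The Kasami sieve has $\|\Phi\|^2=\mathcal C/N$ with all rows present, so the hypotheses in [2] and [3] can be checked directly.

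### C. Delsarte-Goethals Sieves

We now show that the gain of $\sqrt2$ cannot be obtained by choosing different vectors $b$ within the DG frame. Let $1\le r\le\nu$, and let $\Gamma$ be the set of matrices in $DG(m,r)$ of corank $2r$. It is nonempty by Lemma 3. For $e\ne0$ let $\Gamma_e=\{P\in\Gamma:eP=0\}$, so that
$$\sum_{e\ne0}|\Gamma_e|=(4^r-1)|\Gamma|.\tag{8}$$
The following estimate is proved in the Appendix.

**Lemma 5.** *Let $m>r(r+1)/2$ and $\eta=2^{2+r(r+1)/2}/\sqrt N$. For every $e\ne0$ and every character $\chi$ of the additive group $DG(m,r)$,*
$$\sum_{P\in\Gamma_e}\chi(P)\ge-\eta\,|\Gamma_e|.$$
*For $r=1$ one may take $\eta=(2\sqrt N+1)/(N-2)$.*

**Theorem 4.** *Every alias-free submatrix of the $DG(m,r)$ frame with*
$$\mathcal C>2^{(r+1)(r+4)/2}\,N^{r+1/2}$$
*columns has $\mu=2^r/\sqrt N$. In particular this holds for every sieve when $m>(r+1)(r+4)$. For $r=1$ it holds for every sieve when $m\ge7$.*

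*Proof.* An alias-free submatrix has $\mathcal C\le N^{r+1}$, so the hypothesis forces $m>(r+1)(r+4)$, and Lemma 5 applies. The character sums in that lemma are the eigenvalues of the Cayley graph on $DG(m,r)$ generated by $\Gamma_e$. The trivial character has eigenvalue $|\Gamma_e|$. Hence every complex function $g$ on $DG(m,r)$ satisfies
$$\sum_{P+P'\in\Gamma_e}g(P)\overline{g(P')}\ \ge\ |\Gamma_e|\left(\frac{|\sum_Pg(P)|^2}{N^{r+1}}-\eta\sum_P|g(P)|^2\right).\tag{9}$$

Let $\mathcal E$ be the set of ordered pairs of columns $(u,v)$ with $P_u+P_v\in\Gamma$. First take $g$ to be the indicator function of the set of matrices $P_u$. Summing (9) over $e\neq0$ and using (8) gives
$$|\mathcal E|\ge|\Gamma|\,\big(\mathcal C^2/N^{r+1}-\eta\,\mathcal C\big).$$
Next take $g(P_u)=z_u(e)$, and $g=0$ elsewhere. This is well defined because the submatrix is alias-free. Summing (9) over $e\neq0$ and using (2) and (8) gives
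$$\sum_{(u,v)\in\mathcal E}(X_{uv}-1)\ge-(4^r-1)\,|\Gamma|\,\eta\,\mathcal C.$$
Adding the two inequalities, we obtain
$$\sum_{(u,v)\in\mathcal E}X_{uv}\ \ge\ |\Gamma|\,\mathcal C\left(\frac{\mathcal C}{N^{r+1}}-4^r\eta\right).\tag{10}$$

Since $4^r\eta=2^{(r+1)(r+4)/2}/\sqrt N$, the right side is positive. So some pair in $\mathcal E$ has $X_{uv}=4^r$, which is the largest value possible in the frame. For $r=1$ and $\mathcal C=N^2$, the second value of $\eta$ in Lemma 5 satisfies $4\eta<1$ whenever $N\ge128$, and (10) applies again. ∎

**Remark 3.** For fixed $r$, inequality (10) shows that in every sieve a fraction at least $4^{-r}(1-o(1))$ of the pairs in $\mathcal E$ attain the worst case coherence. Choosing the vectors $b$ independently at random gives the fraction $4^{-r}$ on average. So no choice of $b$ reduces even the number of worst pairs by a constant factor.

## IV. Subcodes of the Second Order Reed Muller Code

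The definitions of Section II-B and Lemma 1 make sense in any number $n$ of variables. For real columns and even $n$, the analogue of Theorem 1 is exactly sharp at two aliasing levels.

**Theorem 5.** *Let $n\ge4$ be even, $L=2^n$, and $0\le r\le n/2-1$. Every real Reed Muller sensing matrix with $L$ rows and $\mu\le2^r/\sqrt L$ satisfies*
$$\mathcal C\le\alpha^2L\,(L/2)^{r+1}.$$
*If $\mathcal C=L(L/2)^{r+1}$, then the matrix is a union of full bases. The bound is attained with $\alpha=1$ and with $\alpha=2^{r+1}/\sqrt L$.*

*Proof.* A column is real exactly when $P$ is alternating, so all coranks are even. Put $w_{uv}=0$ if $\kappa_{uv}=0$, and otherwise
$$w_{uv}=\begin{bmatrix}\kappa_{uv}/2-1\\ r\end{bmatrix}\Big/\begin{bmatrix}n/2-1\\ r\end{bmatrix}.$$
This is positive exactly when $\kappa_{uv}\ge2r+2$. On each set $S(e,f)$ it is the kernel of Proposition 1 for matrices of size $n-1$, with $t=r$ and $c=L/2$. Since $eP_ue^\top=0$, only $L/2$ values of $f$ occur for each $e$. Thus (5) holds with right sides $0$ and $(L-1)\mathcal C^2/(L/2)^{r+1}$. The remainder of the proof of Theorem 1, including the case of equality, is unchanged.

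By [9] there are $(L/2)^{r+1}$ alternating matrices with pairwise differences of corank at most $2r$. The union of their full bases attains the bound with $\alpha=1$.

For the second example take $m=n+1$, and restrict the $(2L)^{r+1}$ forms (7) to a hyperplane $H$ of $F$. For $a\ne0$, let $R$ and $R'$ be the radicals of the associated alternating form on $F$ and on $H$. The vectors of $R'$ orthogonal to a fixed vector outside $H$ lie in $R$. So $\dim R'\le2r+2$, and equality forces $R\subset R'$ and $\dim R=2r+1$. In that case $q_a$ does not vanish on $R'$, by Lemma 4. In every other case $\dim R'\le2r$. The restricted columns are therefore distinct, with $\mu\le2^r/\sqrt L$ and $L\alpha^2\le4^{r+1}$. Since $(2L)^{r+1}=4^{r+1}(L/2)^{r+1}$, the bound is attained. ∎

Minimum distance limits only the positive correlations between codewords, so the bound for codes needs a separate argument.

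**Theorem 6.** *Let $n\ge3$ and $1\le h\le k=\lfloor n/2\rfloor$, and let $c$ be as in Proposition 1. The largest subset of $RM(2,n)$ with minimum distance at least $2^{n-1}-2^{n-1-h}$ has exactly*
$$2^{n+1}c^{\,k-h+1}$$
*codewords. If $n$ is even, every subset of this size is a union of cosets of $RM(1,n)$. If $n$ is odd and $h\ge2$, some subset of this size meets each coset in at most two codewords.*

*Proof.* The codes of [9] have this size. For the upper bound, let the codewords be the Boolean functions $q_1,\dots,q_M$, with alternating matrices $A_1,\dots,A_M$, and put
$$\gamma_{uv}=2^{-n}\sum_x(-1)^{q_u(x)+q_v(x)}.$$
The distance condition says that $\gamma_{uv}\le2^{-h}$ for $u\ne v$. By Lemma 1, $|\gamma_{uv}|$ is either $0$ or $2^{-\operatorname{rank}(A_u+A_v)/2}$.

Let $K_{uv}=K(A_u,A_v)$, where $K$ is the kernel of Proposition 1 with $t=k-h+1$. If $u\neq v$ and $K_{uv}>0$, then $\operatorname{rank}(A_u+A_v)<2h$, so $-1\le\gamma_{uv}\le0$. Therefore
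$$\sum_{u,v}K_{uv}\,\gamma_{uv}(1+\gamma_{uv})\le2M.\tag{11}$$

As a Gram matrix, $\gamma\succeq0$. Expand $\gamma_{uv}^2$ as a sum over pairs $(x,y)$. Each term is positive semidefinite, and the terms with $x=y$ sum to the constant $2^{-n}$. Hence $\gamma^2\succeq2^{-n}$. The Schur product theorem now gives
$$\sum_{u,v}K_{uv}\gamma_{uv}\ge0,\qquad\sum_{u,v}K_{uv}\gamma_{uv}^2\ge c^{-t}2^{-n}M^2.\tag{12}$$
Together (11) and (12) give $M\le2^{n+1}c^t$.

Suppose equality holds. From (11), each pair $u\neq v$ with $K_{uv}>0$ has $\gamma_{uv}\in\{0,-1\}$. From (12), $\sum K_{uv}\gamma_{uv}=0$. Complementary codewords have $K_{uv}=1$, so there are exactly $M$ ordered complementary pairs, and the code is closed under complements. The $M/2$ codewords with $q_u(0)=0$ then give a real Reed Muller sensing matrix with $\mu\le2^{-h}$. If $n$ is even, Theorem 5 with $r=k-h$ shows that this matrix is a union of full bases. The code is therefore a union of cosets of $RM(1,n)$.

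If $n=m$ is odd and $h\ge2$, take the Kasami sieve of order $r=k-h+1$. Its forms $q_a$ and their complements give $2N^{r+1}$ codewords, which is the maximum. By Theorem 3 they have $\gamma_{uv}\le2^{-h}$, and each coset contains at most two of them. ∎

## V. Conclusion

We have found the least coherence of a Reed Muller sensing matrix with the dimensions of a DG sieve. The minimum is attained only by unions of full bases, and removing aliasing raises it by exactly $\sqrt2$. For fixed $r$ and large $m$, staying within the $DG(m,r)$ frame raises it by a further $\sqrt2$, whichever columns are kept. Theorem 1 also shows that DG sieves are optimal in size, up to a factor depending only on $r$, for their coherence and aliasing level.

Two questions remain open. We do not know whether Theorem 1 gives the right order of magnitude when $\alpha$ is well between $N^{-1/2}$ and $1$. We also do not know how far the condition $m>(r+1)(r+4)$ in Theorem 4 can be relaxed.

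## Appendix: Proof of Lemma 5

We cover $\Gamma_e$ evenly by one-parameter families, on each of which the character sum is an average of Kloosterman sums. Reduction of forms by the substitution $x\mapsto x^2+ex$ is an idea of van der Geer and van der Vlugt [15]. We use Weil's bound [16, Theorem 5.45]: for $\beta,z\in F$ not both zero,
$$\Big|\sum_{\tau\ne0}(-1)^{\operatorname{Tr}(\beta\tau+z/\tau)}\Big|\le2\sqrt N.\tag{13}$$

*Step 1: Reducing the order.* For nonzero $e\in F$ let $A_e(x)=x^2+ex$. This map is additive with kernel $\{0,e\}$, so its image is a hyperplane. For a symmetric form $B$, write $B\circ A_e$ for the form $B(A_e(x),A_e(y))$. It has $e$ in its radical, and
$$\operatorname{rank}(B\circ A_e)\ge\operatorname{rank}B-2.\tag{14}$$

Let $1\le t\le r$ and $B\in DG(m,t-1)$, say $B(x,y)=\operatorname{Tr}[y\Lambda(x)]$. Then
$$(B\circ A_e)(x,y)=\operatorname{Tr}\Big[y\Big(\Lambda(x^2+ex)^{1/2}+e\,\Lambda(x^2+ex)\Big)\Big].$$
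This involves only the powers $x^{2^j}$ with $|j|\le t$, so $B\circ A_e\in DG(m,t)$. A nonzero $B$ has rank at least $m-2t+2\ge3$, so by (14) the additive map $B\mapsto B\circ A_e$ is injective.

In (3), the condition that $e$ lies in the radical determines $a_0$ from the other coefficients. So exactly $N^t$ forms in $DG(m,t)$ satisfy it. Therefore $B\mapsto B\circ A_e$ is a bijection from $DG(m,t-1)$ onto this set of forms. If $B\circ A_e$ has corank $2t$, then $B\neq0$, and by (14) its corank is exactly $2t-2$.

*Step 2: An even covering.* Set $e_1=e$. For nonzero $e_2,\dots,e_r,\tau\in F$ define
$$A=A_{e_r}\circ\cdots\circ A_{e_1},\qquad P_{A,\tau}(x,y)=\operatorname{Tr}[\tau A(x)A(y)].$$
By Step 1, $P_{A,\tau}$ lies in $DG(m,r)$ and has $e$ in its radical.

Let $P\in\Gamma_e$. By Step 1, $P=B\circ A_{e_1}$ for a unique $B\in DG(m,r-1)$, and $B$ has corank $2r-2$. The form $B$ factors through $A_{e_2}$ exactly when $e_2$ is one of the $4^{r-1}-1$ nonzero elements of its radical, and the factor is again unique. We continue until we reach a nonzero form $\operatorname{Tr}[\tau xy]$ in $DG(m,0)$. It follows that every $P\in\Gamma_e$ equals $P_{A,\tau}$ for exactly $\prod_{t=1}^{r-1}(4^t-1)$ tuples $(e_2,\dots,e_r,\tau)$.

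Put $T_A=\{\tau\ne0:P_{A,\tau}\in\Gamma_e\}$. Since the number of tuples does not depend on $P$, it suffices to prove, for each choice of $e_2,\dots,e_r$, that
$$\sum_{\tau\in T_A}\chi(P_{A,\tau})\ge-\eta\,|T_A|.\tag{15}$$

*Step 3: Kloosterman sums.* Let $U$ be the image of $A$, and let $U^\perp$ be its orthogonal space under the trace form. Put $s=\dim\ker A=\dim U^\perp$, so that $s\le r$. Then
$$\operatorname{corank}P_{A,\tau}=s+\dim\big(U\cap\tau^{-1}U^\perp\big)\le2s.$$
If $s<r$, then $T_A$ is empty and (15) holds.

If $s=r$, then $\tau\in T_A$ exactly when $\tau^{-1}U^\perp\subseteq U$. This says that $\operatorname{Tr}(z/\tau)=0$ for all $z\in Z$, where $Z$ is the binary span of the products $yy'$ with $y,y'\in U^\perp$. Since $\dim Z\le r(r+1)/2<m$,
$$|T_A|=2^{m-\dim Z}-1\ \ge\ 2^{m-1-r(r+1)/2}.$$

The form $P_{A,\tau}$ is additive in $\tau$, so $\chi(P_{A,\tau})=(-1)^{\operatorname{Tr}(\beta\tau)}$ for some $\beta\in F$. If $\beta=0$, the sum in (15) is nonnegative. Otherwise (13) gives
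$$\sum_{\tau\in T_A}\chi(P_{A,\tau})=\frac1{|Z|}\sum_{z\in Z}\sum_{\tau\ne0}(-1)^{\operatorname{Tr}(\beta\tau+z/\tau)}\ \ge\ -2\sqrt N\ \ge\ -\eta\,|T_A|.$$

When $r=1$ we have $|Z|=2$ and $|T_A|=N/2-1$, and for $\beta\neq0$ the inner sum with $z=0$ equals $-1$. The sum in (15) is then at least $-(2\sqrt N+1)/2$, which gives the second value of $\eta$. ∎
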